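# Query Efficient Structured Optimization: $\tilde O(\sqrt q)$ Gradients for $q$-Parameter Convex Polynomial Families under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Amsel et al. (2025) showed that a matrix from a $q$-dimensional linear family can be learned with $\tilde O(\sqrt q)$ matrix-vector products. Consequently, a quadratic with $q$ unknown coefficients can be learned, and then minimized, with $\tilde O(\sqrt q)$ gradient queries. This route is closed beyond quadratics, where identifying the function can take $\Omega(q)$ queries.

We show that the square-root law survives for *minimization*, in the average case. Consider convex functions $f_0+\theta_1\phi_1+\dots+\theta_q\phi_q$ on a compact convex set, where $f_0$ is a known $C^1$ function and the $\phi_i$ are known polynomials of degree at most $d$. If $\theta$ is drawn from any known log-concave distribution, then $O(\sqrt{q\log(qd/\epsilon)})$ exact value-and-gradient queries find an $\epsilon$-minimizer with probability at least $1-e^{-\sqrt q}$. Here $\epsilon$ is measured relative to the prior uncertainty in the function values. The bound does not depend on the number of variables or on a condition number, and it is optimal up to the logarithmic factor.

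For worst-case $\theta$, we give a deterministic algorithm with $O(q^{2/3}\log^{1/3}(qd/\epsilon))$ queries. The average-case result extends, with at most an extra logarithm, to bounded holomorphic families, to nonconvex families without spurious stationary points, and, for fixed degree on a ball, to inverse-polynomial adversarial errors.

## 1 Introduction

How much of an unknown function must we learn in order to minimize it? We study this question in the first-order oracle model. An algorithm adaptively chooses points $x$ in a compact convex set $X\subset\mathbb R^n$ with nonempty interior, and issues *gradient queries*
$$x\ \to\ \big(f(x),\nabla f(x)\big).$$
Only queries are charged. Classical bounds depend either on the dimension, as in the $O(n\log(1/\epsilon))$ bound for the center of gravity method, or polynomially on a condition number or on $1/\epsilon$ [Nemirovski and Yudin, 1983].

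Often, however, the form of the objective is known and only some coefficients are not. For linear operators, Amsel et al. [2025] found that such knowledge is worth more than parameter counting suggests: about $\sqrt q$ products with a matrix and its transpose are enough to learn $q$ parameters. We investigate whether this phenomenon depends on linearity.

### 1.1 Structured Optimization

**Problem 1.** We are given functions $f_0$ and $\phi=(\phi_1,\dots,\phi_q)$, continuously differentiable near $X$, and a set $\Theta\subseteq\mathbb R^q$ such that
$$f_\theta(x)=f_0(x)+\langle\theta,\phi(x)\rangle$$
is convex on $X$ for every $\theta\in\Theta$. Using gradient queries to $f_\theta$ for an unknown $\theta\in\Theta$, find an *$\epsilon$-minimizer*: a point $\hat x\in X$ with $f_\theta(\hat x)\le\min_X f_\theta+\epsilon$.

We call this a *degree-$d$ family* if each $\phi_i$ is a polynomial of degree at most $d$, where $d\ge1$. The $\phi_i$ need not be convex, and $f_0$ need not be a polynomial.

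Each query gives linear equations in $\theta$, and $q$ well-chosen queries determine $f_\theta$. When $d=2$, differences of gradients of $f_\theta-f_0$ are products with a symmetric matrix from a $q$-dimensional linear family. Corollary 1 of Amsel et al. then reduces the cost to $\tilde O(\sqrt q)$.

**Beyond Quadratics.** No such saving is possible for learning in general. Take $X=[-1,1]$, $f_0=x^2$ and $\phi_i=x^i$, with $\Theta$ a small ball. A query returns two numbers, so identifying $\theta$ takes at least $q/2$ queries.

Yet this family is easy to *minimize*, by bisection. Its queries are uninformative because it has few variables. The question is whether a tradeoff of this kind always holds:

> *If gradients reveal little about the parameters, must the function be easy to minimize anyway?*

### 1.2 Our Contributions

We answer yes for polynomial families. Throughout, $\epsilon\in(0,1/2)$.

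**Upper Bound.** Our main result is proved in Section 2.2.

**Theorem 1 (Average Case).** *Consider a degree-$d$ family. Let $\theta$ be drawn from a known log-concave distribution on $\Theta$, with $\operatorname{Var}_\theta f_\theta(x)\le1$ for all $x\in X$. For any $\delta\in(0,1)$, Algorithm 1 finds an $\epsilon$-minimizer with probability at least $1-\delta$ using*
$$O\Big(\sqrt{q\log(qd/\epsilon)}+\log(1/\delta)\Big)$$
*gradient queries.*

The variance condition only fixes the unit in which $\epsilon$ is measured. Admissible priors include the uniform distribution on a convex body, and a Gaussian conditioned on $f_\theta$ being convex. In particular, in every convex body of parameters, all but an $e^{-\sqrt q}$ fraction of the objectives can be minimized with $\tilde O(\sqrt q)$ queries.

The algorithm is simple. It queries some random points, and then repeatedly queries the minimizer of the posterior mean.

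**Worst-Case Parameters.** Without a prior, minimization is still polynomially easier than learning (Section 2.3).

**Theorem 2 (Worst Case).** *Consider a degree-$d$ family with $|f_\theta(x)-f_{\theta'}(x)|\le1$ for all $\theta,\theta'\in\Theta$ and $x\in X$. A deterministic algorithm finds an $\epsilon$-minimizer for every $\theta\in\Theta$ using $O\big(q^{2/3}\log^{1/3}(qd/\epsilon)\big)$ gradient queries.*

To our knowledge, these are the first bounds for general polynomial families that are sublinear in $q$, polylogarithmic in $d/\epsilon$, and independent of dimension and conditioning.

**Lower Bound.** The exponent in Theorem 1 is optimal (Section 4).

**Theorem 3.** *There is a constant $c>0$ such that, for all large $q$, some degree-$2$ family with at most $q$ parameters and some prior satisfy the hypotheses of Theorem 1 and have the following property. Every algorithm making at most $c\sqrt q$ queries fails to find a $cq^{-3/4}$-minimizer with probability at least $3/4$.*

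We do not determine the worst-case exponent. Theorems 2 and 3 place it between $1/2$ and $2/3$.

**Beyond Exact Convex Polynomials.** Section 3 relaxes three hypotheses, one at a time.

**Theorem 4.** *Theorem 1 has the following variants, in which all other hypotheses are retained.*

**(a) Nonconvex families.** *Convexity can be replaced by the following condition: for each $\theta$ in the support of the prior, every stationary point of $f_\theta$ on $X$ is a global minimizer. The bound is unchanged.*

**(b) Analytic families.** *Let $X$ lie in the unit ball. Instead of being polynomial, let $\phi$ extend holomorphically to the open ball of radius $2$ in $\mathbb C^n$, with $\mathbb E|\langle\theta-\mathbb E\theta,\phi(x)\rangle|^2\le1$ there. Then $O(\sqrt q\log(q/\epsilon)+\log(1/\delta))$ queries suffice.*

**(c) Inexact queries.** *Let $X$ be the unit ball. Suppose an adversary perturbs each response by a vector of norm at most $(\epsilon/nq)^{C_d}$, for a suitable constant $C_d$ depending only on $d$. Then $O_d(\sqrt q\log(nq/\epsilon))$ queries suffice for success probability $9/10$.*

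Part (c) allows the queried function to lie slightly outside the family. It is weaker than the constant-factor agnostic guarantee that Amsel et al. obtain for matrices.

### 1.3 Additional Related Work

**Structured Matrices.** Recovery of linearly parameterized matrices was studied by Halikias and Townsend [2023]. Recent work treats sparsity patterns nearly instance-optimally [Musco and Ramesh, 2026] and fixed row subspaces with one-sided queries [Gallmeier and Otto, 2026]. These results concern linear operators and approximate the whole operator. We borrow from Amsel et al. the plan of balancing informative queries against structure that appears when queries stop being informative.

**Cutting Planes.** The center of gravity method applies the inequality of Grünbaum [1960] to a set of candidate minimizers; Wang [2025] gives a Bayesian interpretation. We apply the inequality in parameter space, as Gilad-Bachrach et al. [2004] do for linear classifiers. Theorem 2 uses centerpoints, as do Basu and Oertel [2017] and Rusciano [2018], whose bounds depend on the ambient dimension.

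**Average-Case Complexity.** Pedregosa and Scieur [2020] design methods for random quadratics. Braverman et al. [2020] prove $\Omega(n)$ gradient lower bounds using Wishart matrices. Theorem 3 adapts their technique to a log-concave prior.

**Polynomial Maps.** Restricting polynomials of Jacobian rank $r$ to $r$ variables is a known idea in identity testing [Beecken et al., 2013]. Dvir et al. [2009] relate Jacobian rank to entropy over finite fields. Lemma 2 is a covering estimate in the tradition of Yomdin and Comte [2004]. We prove it because we need a form with no dependence on $n$.

### 1.4 Notation

Vector norms are Euclidean, matrix norms are spectral, and logarithms are natural. The notation $\tilde O$ hides logarithms of $qd/\epsilon$. A point $x$ is *stationary* if $\langle\nabla f(x),w-x\rangle\ge0$ for all $w\in X$.

A distribution is *log-concave* if it has a log-concave density on some affine subspace, possibly a point. This class is closed under affine images and under conditioning on the value of a linear map. All choices of minimizers are taken to be measurable.

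We write $D\phi$ for the $q\times n$ Jacobian, and
$$J(x)=[\,\phi(x),\ D\phi(x)\,]^{\mathsf T}\in\mathbb R^{(n+1)\times q}.$$
Since $f_0$ is known, a query at $x$ is equivalent to observing $J(x)\theta$.

## 2 Polynomial Family Minimization

### 2.1 Proof Overview

After $m$ random queries, no further query can reveal more than $r=\lfloor q/m\rfloor$ new equations. Equivalently, what remains unknown depends on $x$ through a polynomial map $u$ for which $[u,Du]$ has rank at most $r$.

The image of such a map has dimension at most $r$, however large $n$ is. This yields a *shortlist* of $e^{\tilde O(r)}$ points that contains an $\epsilon$-minimizer. We cannot run the center of gravity method on the image of $u$, because it is curved and the objective need not be convex in $u$.

Instead, we query the minimizer of the posterior mean. For any fixed competitor $z$, the gradient certifies with probability at least $1/e$ that the queried point is as good as $z$. After $\tilde O(r)$ queries we have therefore matched the whole shortlist. The total cost is $m+\tilde O(q/m)$, and the shortlist appears only in the analysis.

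### 2.2 Formal Analysis

> **Algorithm 1: Explore, Then Minimize the Posterior Mean**
>
> **Input:** The family, the prior, and integers $m,T$.
>
> 1. Query $m$ independent uniformly random points of $X$.
> 2. For $t=1,\dots,T$: let $\bar\theta_t$ be the mean of $\theta$ given all queries and responses so far, and query $x_t\in\arg\min_X f_{\bar\theta_t}$.
> 3. Return the $x_t$ with the smallest observed value.

**Exploration.** Let $V$ be the common kernel of the $m$ matrices $J(x)$ from Step 1, and let $P$ be the orthogonal projector onto $V$. The responses determine $(I-P)\theta$, so
$$f_\theta=g+\langle P\theta,u\rangle,\qquad g=f_0+\langle(I-P)\theta,\phi\rangle,\qquad u=P\phi,\tag{1}$$
where $g$ and $u$ are known after Step 1.

**Lemma 1.** *Let $\phi$ be real analytic on a connected open set $U\supset X$. Almost surely, $[u(x),Du(x)]$ has rank at most $q/m$ for every $x\in U$.*

*Proof.* Let $V_j$ be the common kernel after $j$ queries, and let $r_j$ be the maximum over $x\in U$ of the rank of $J(x)$ restricted to $V_j$. The spaces $V_j$ decrease, so the $r_j$ are nonincreasing.

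A minor that does not vanish identically on $U$ vanishes only on a null set. Hence the next random query attains rank $r_j$ almost surely, and $\dim V_{j+1}=\dim V_j-r_j$. It follows that $q\ge r_0+\dots+r_{m-1}\ge mr_m$. Finally, $[u,Du]=(JP)^{\mathsf T}$. ∎

**The Shortlist.** We use two standard results.

**Fact 1** [Mumford, 1976, Chapters 2–3]. *For a polynomial map $p:\mathbb C^k\to\mathbb C^q$, the Euclidean closure of the image equals its Zariski closure. This is an irreducible variety whose dimension is the maximum rank of $Dp$.*

**Fact 2** [Warren, 1968; Goldberg and Jerrum, 1995]. *For $M\ge s$, any $M$ real polynomials of degree at most $d$ in $s$ variables realize at most $(8edM/s)^s$ sign vectors in $\{-,0,+\}^M$.*

**Lemma 2.** *Let $u:\mathbb R^n\to\mathbb R^q$ be a polynomial map of degree at most $d$ with $\operatorname{rank}Du\le r$ everywhere, and let $\eta\in(0,1]$. The part of $u(\mathbb R^n)$ in the unit ball is covered by at most $(60dq^{3/2}/\eta)^{2r}$ closed sets of diameter at most $\eta$.*

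*Proof.* We may take $r$ to be the maximum rank, so $r\le q$. The case $r=0$ is trivial. Minors that vanish on $\mathbb R^n$ vanish on $\mathbb C^n$, so $r$ is also the maximum complex rank.

Choose a point where $Du$ has $r$ independent columns. Let $A$ be the complex affine subspace through that point in those $r$ coordinate directions. By Fact 1, the closures of $u(A)$ and $u(\mathbb C^n)$ are nested irreducible varieties of dimension $r$, so they are equal.

Identify $A$ with $\mathbb R^{2r}$ and put $w=\operatorname{Re}u|_A$. Then $w$ is a real polynomial map of degree at most $d$, and
$$u(\mathbb R^n)\subseteq\overline{w(\mathbb R^{2r})}.$$

Let $h=\eta/\sqrt q$ and $K=\lfloor1/h\rfloor+1$. Consider the polynomials $w_i-kh$ for $i\le q$ and integers $|k|\le K$. Their number $M$ satisfies $2r\le M\le5q^{3/2}/\eta$. By Fact 2, they realize at most $(60dq^{3/2}/\eta)^{2r}$ sign vectors.

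Inside the open cube $(-Kh,Kh)^q$, each sign vector confines $w$ to one closed grid cell of diameter $\eta$. The union of these cells is closed, so it also covers the part of $\overline{w(\mathbb R^{2r})}$ in the open cube. That cube contains the unit ball. ∎

**Lemma 3.** *Let $g$ and $u$ be continuous, and let $u(X)$ be covered by $N$ closed sets of diameter at most $\eta$. There is a set $Z\subset X$ with $|Z|\le N$ such that, for every $v\in\mathbb R^q$,*
$$\min_Z\,(g+\langle v,u\rangle)\le\min_X\,(g+\langle v,u\rangle)+\eta\|v\|.$$

*Proof.* For each covering set $C$ that meets $u(X)$, put in $Z$ a minimizer $z$ of $g$ on $X\cap u^{-1}(C)$. If $x\in X$ and $u(x)\in C$, then $g(z)\le g(x)$ and $\|u(z)-u(x)\|\le\eta$. ∎

**Matching a Competitor.** The first claim below is Grünbaum's inequality. We include the standard short proof.

**Fact 3.** *A real log-concave variable $\xi$ satisfies $\Pr[\xi\ge\mathbb E\xi]\ge1/e$. If it has mean $0$ and variance $1$, then $\Pr[|\xi|>t]\le e^{-t/e}$ for $t\ge e$.*

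*Proof.* Assume $\xi$ is not constant. The function $\Psi(t)=-\log\Pr[\xi>t]$ is convex, and $\Psi(\xi)$ is a standard exponential variable. Jensen's inequality gives $\Psi(\mathbb E\xi)\le1$.

In the normalized case, Chebyshev's inequality gives $\Psi(e)\ge2$. Convexity then gives $\Psi(t)\ge1+t/e$ for $t\ge e$. Apply the same bound to $-\xi$. ∎

**Lemma 4.** *In Step 2, let $z_t\in X$ be any point determined by the history before the response at $x_t$, and put $Y_t=\langle\nabla f_\theta(x_t),z_t-x_t\rangle$. Conditionally on Step 1,*
$$\Pr[\,Y_t<0\text{ for all }t\le T\,]\le e^{-T/3}.$$
*This does not require convexity of $f_\theta$.*

*Proof.* Given the preceding history, each query reveals the value of a fixed linear map of $\theta$. By induction, every posterior is log-concave.

Given the history before the response at $x_t$, the variable $Y_t$ is affine in $\theta$. Its mean is $\langle\nabla f_{\bar\theta_t}(x_t),z_t-x_t\rangle$, which is nonnegative because $x_t$ minimizes $f_{\bar\theta_t}$ on the convex set $X$. By Fact 3, $Y_t\ge0$ with conditional probability at least $1/e$.

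The response at $x_t$ determines $Y_t$, so $Y_t$ is part of every later history. The conditional bounds therefore multiply, giving $(1-1/e)^T\le e^{-T/3}$. ∎

*Proof of Theorem 1.* An affine change of parameters, possibly lowering $q$, makes $\theta$ have mean zero and identity covariance. It preserves the degree bound. Now $\|\phi(x)\|^2=\operatorname{Var}f_\theta(x)\le1$ on $X$.

If $\delta<e^{-q}$, take $m=q+1$ and $T=1$. By Lemma 1, $u=0$, so $x_1$ is an exact minimizer. This uses $O(\log(1/\delta))$ queries.

Otherwise, set
$$\rho=6q^{3/2},\quad \Lambda=\log(360dq^3/\epsilon),\quad m=\lceil\sqrt{q\Lambda}\,\rceil,\quad T=\lceil6m+3\log(2/\delta)\rceil.$$
Applying Fact 3 to each coordinate gives
$$\Pr[\|\theta\|>\rho]\le qe^{-6q/e}\le e^{-q}/2\le\delta/2.$$

Apply Lemmas 1–3 to the decomposition (1), with $r=\lfloor q/m\rfloor$ and $\eta=\epsilon/\rho$. We obtain a set $Z$, determined by Step 1, with
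$$\log|Z|\le2r\Lambda\le2m.\tag{2}$$
Whenever $\|\theta\|\le\rho$, this set contains an $\epsilon$-minimizer.

For each $z\in Z$, apply Lemma 4 with $z_t=z$. Except with probability $e^{2m-T/3}\le\delta/2$, every $z\in Z$ has an index $t$ with $Y_t\ge0$. For that index, convexity gives
$$f_\theta(z)\ge f_\theta(x_t)+Y_t\ge f_\theta(x_t).$$
The output is thus at least as good as every point of $Z$. The algorithm makes $m+T$ queries, as claimed. ∎

### 2.3 Removing the Prior

Without a prior, we construct the shortlist and eliminate its points deterministically. At a given $x$, the possible gradients
$$G_v(x)=\nabla g(x)+Du(x)^{\mathsf T}v,\qquad v\in\mathbb R^q,$$
span a subspace $S(x)$ of dimension at most $r+1$. We would like to query a centerpoint of the shortlist, projected onto this subspace. Since the subspace depends on the query, we need a fixed point.

**Lemma 5.** *Let $g,u$ be $C^1$ with $\operatorname{rank}Du\le r$ on $X$, and let $Z\subset X$ be finite and nonempty. There is an $x\in\operatorname{conv}Z$ such that, for every $v$, at least $|Z|/(r+2)$ points $z\in Z$ satisfy $\langle G_v(x),z-x\rangle\ge0$.*

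*Proof.* Let $k=\lceil|Z|/(r+2)\rceil$, and let $b_v(x)$ be the $k$-th largest of the numbers $\langle G_v(x),z\rangle$ for $z\in Z$. Define
$$\Gamma(x)=\{y\in\operatorname{conv}Z:\ \langle G_v(x),y\rangle\le b_v(x)\text{ for all }v\}.$$
Each $\Gamma(x)$ is convex. The graph of $\Gamma$ is closed because $G_v$ and $b_v$ are continuous.

The centerpoint theorem [Rado, 1946] states that a finite multiset in dimension $s$ has a point in its convex hull such that every closed halfspace containing that point contains at least a $1/(s+1)$ fraction of the multiset. Apply it to the projection of $Z$ onto $S(x)$, and lift the centerpoint to $\operatorname{conv}Z$. The lifted point lies in $\Gamma(x)$, so $\Gamma(x)$ is nonempty.

Kakutani's fixed point theorem now gives an $x\in\Gamma(x)$. ∎

*Proof of Theorem 2.* We first normalize. Replace $f_0$ by a member of the family. The differences $f_\theta-f_0$ are then bounded by $1$ on $X$ and span a space whose dimension we may call $q$.

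From the closure of this set of differences, choose a basis $\psi_1,\dots,\psi_q$ of maximum absolute determinant. By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. Taking $\phi=\psi/\sqrt q$ gives $\|\phi\|\le1$ on $X$ and $\|\theta\|\le q$.

Keep $\Lambda$ as above, and set $m=\lceil(q^2\Lambda)^{1/3}\rceil$ and $r=\lfloor q/m\rfloor$. The conclusion of Lemma 1 does not depend on $\theta$, so we can fix $m$ exploration points for which it holds. After querying them, Lemmas 2 and 3 give a known set $Z$ that contains an $\epsilon$-minimizer and has $\log|Z|\le2r\Lambda$.

While $Z$ is nonempty, query the point $x$ of Lemma 5 and delete every $z$ with $\langle\nabla f_\theta(x),z-x\rangle\ge0$. By convexity, each deleted point is no better than $x$. So once $Z$ is empty, the best queried point is an $\epsilon$-minimizer.

Each query removes at least a $1/(r+2)$ fraction of $Z$. The loop therefore makes at most
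$$(r+2)\cdot2r\Lambda+1\le6r^2\Lambda+1\le6m+1$$
queries. ∎

## 3 Beyond Exact Convex Polynomials

In this section the prior is normalized as in the proof of Theorem 1, and $\rho=6q^{3/2}$.

### 3.1 Nonconvex Families

The hypothesis of Theorem 4(a) is a form of invexity [Hanson, 1981]. Because the support of the prior is convex, the relevant objectives share a descent direction.

*Proof of Theorem 4(a).* Convexity was used only to deduce $f_\theta(x_t)\le f_\theta(z)$ from $Y_t\ge0$. Fix $z\in Z$. At step $t$, let $K_t$ be the set of $\theta'$ in the support of the prior such that
$$\|\theta'\|\le\rho\qquad\text{and}\qquad f_{\theta'}(z)\le f_{\theta'}(x_t)-\epsilon.$$
This set is compact and convex. If it is empty, put $z_t=x_t$.

Otherwise, $x_t$ is not stationary for any $\theta'\in K_t$, so
$$\max_{\theta'\in K_t}\ \min_{w\in X}\ \langle\nabla f_{\theta'}(x_t),w-x_t\rangle<0.$$
The expression is affine in each of $\theta'$ and $w$. By the minimax theorem, a single point $w=z_t$ makes it negative on all of $K_t$.

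Apply Lemma 4 to these points $z_t$. If $Y_t\ge0$, then $\theta\notin K_t$. When $\|\theta\|\le\rho$, this gives $f_\theta(x_t)<f_\theta(z)+\epsilon$. The proof of Theorem 1 now yields a $2\epsilon$-minimizer, and we rescale $\epsilon$. ∎

### 3.2 Analytic Families

*Proof of Theorem 4(b).* It suffices to establish (2) with $\Lambda=O(\log^2(q/\epsilon))$, and to choose $m$ and $T$ from this $\Lambda$.

By Lemma 1, $\operatorname{rank}Du\le r$ on the open real ball of radius $2$. Expand $u=\sum_ku_k$ into homogeneous parts. Since $\|u\|\le1$ on the complex ball, Cauchy's estimate gives $\|u_k(x)\|\le2^{-k}$ for $\|x\|\le1$.

Put $\eta=\epsilon/\rho$ and $d=\lceil\log_2(4/\eta)\rceil$. The truncation $p=\sum_{k\le d}u_k$ is within $\eta/4$ of $u$ on $X$.

We claim that $\operatorname{rank}Dp\le dr$. Fix $x$, and for small real $s$ let
$$A(s)=s\,Du(sx)=\sum_{k\ge1}s^kDu_k(x).$$
For $k\le d$, the coefficient $Du_k(x)$ is the limit, as $s\to0$, of a divided difference at the nodes $0,s,\dots,ks$. Since $A(0)=0$, the matrix $Dp(x)$ is a limit of linear combinations of $A(s),\dots,A(ds)$. Each combination has rank at most $dr$, and so does the limit.

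Apply Lemma 2 to $p/2$ at scale $\eta/4$. Dilate the resulting sets by $2$ and thicken them by $\eta/4$. This covers $u(X)$ by at most $(240dq^{3/2}/\eta)^{2dr}$ closed sets of diameter at most $\eta$. Lemma 3 then gives the required shortlist. ∎

### 3.3 Inexact Queries

Lemma 2 uses exact rank. Its replacement below uses approximate rank and is proved by an information inequality. The last step is the random self-reduction for multilinear maps, as in Blum et al. [1993].

**Lemma 6.** *Let $u:\mathbb R^n\to\mathbb R^q$ have degree at most $d$, with $\|u\|\le1$ on the unit ball $B$. Let $r\ge1$ and $\sigma\in(0,1/2)$. Suppose that, for each $x\in B$, the matrix $[u(x),Du(x)]$ is within $\sigma$ of a matrix of rank at most $r$. Then $u(B)$ is covered by $\exp(O_d(r\log(1/\sigma)))$ closed balls of radius $O_d(\sigma qn^{d/2})$.*

*Proof.* **Polarization.** Let $U(z_0,x)=z_0^d\,u(x/z_0)$, and let $\mathcal T$ be the symmetric $d$-linear map with $\mathcal T(z,\dots,z)=U(z)$. Write $e_0=(1,0)$.

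If $z=(z_0,x)$ satisfies $\|z-e_0\|\le1/2$, then $x'=x/z_0$ lies in $B$ and
$$DU(z)=z_0^{d-1}\,[\,d\,u(x')-Du(x')x',\ \ Du(x')\,].$$
At such points $\|U\|=O_d(1)$, and $DU$ is within $O_d(\sigma)$ of rank at most $r$.

Writing $h_S=\sum_{i\in S}h_i$, finite differencing gives
$$d!\,\mathcal T(h_1,\dots,h_d)=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,U(e_0+h_S),$$
$$d!\,\mathcal T(\cdot,h_2,\dots,h_d)=\sum_{S\subseteq\{2,\dots,d\}}(-1)^{d-1-|S|}\,DU(e_0+h_S).$$
Apply these identities with $\|h_i\|=1/(2d)$ and rescale. For arbitrary $h_2,\dots,h_d$, put $\Pi=\prod_{i\ge2}\|h_i\|$. We conclude that the matrix $\mathcal T(\cdot,h_2,\dots,h_d)$ has norm $O_d(\Pi)$, and that all but $2^dr$ of its singular values are $O_d(\sigma\Pi)$.

**Random Inputs.** Let $\gamma=(\gamma_1,\dots,\gamma_d)$ and $\xi$ consist of independent standard Gaussian vectors. Set
$$s=\sigma\sqrt q\,(n+1)^{d/2},\qquad W=\mathcal T(\gamma)+s\xi,\qquad L=\mathcal T(\cdot,\gamma_2,\dots,\gamma_d).$$
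The chain rule for mutual information and the independence of the $\gamma_i$ give
$$\mathcal I:=I(W;\gamma)\le\sum_{i=1}^dI(W;\gamma_i\mid\gamma_{-i})=\frac d2\,\mathbb E\log\det(I+s^{-2}LL^{\mathsf T}).$$
Here $\mathbb E\,\Pi^2=(n+1)^{d-1}$. Use Jensen's inequality for the largest $2^dr$ singular values, and $\log(1+t)\le t$ for the at most $q$ others. This gives $\mathcal I=O_d(r\log(1/\sigma))$.

Let $a=s\sqrt{2q}$ and $p(y)=\Pr[\|W-y\|\le a]$. Given $\gamma$, the ball of radius $a$ around $\mathcal T(\gamma)$ contains $W$ with probability at least $1/2$. By data processing, the relative entropy of the conditional law of $W$ from its marginal law is at least
$$\tfrac12\log\big(1/p(\mathcal T(\gamma))\big)-\log2.$$
Averaging gives $\mathbb E\log(1/p(\mathcal T(\gamma)))\le2\mathcal I+2$.

Call $y$ *heavy* if $p(y)\ge e^{-H}$, where $H=4^{d+1}(2\mathcal I+2)$. By Markov's inequality, $\mathcal T(\gamma)$ is heavy except with probability $4^{-d-1}$. At most $e^H$ disjoint balls of radius $a$ can have heavy centers. Hence at most $e^H$ balls of radius $2a$ cover all heavy points.

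**All Inputs.** Fix $x\in B$ and let $z=(1,x)/\sqrt{2d}$. For $S\subseteq\{1,\dots,d\}$, form $\gamma^S$ by adding $z$ to each $\gamma_i$ with $i\in S$.

The density ratio of $\gamma^S$ to $\gamma$ has second moment $e^{|S|\|z\|^2}\le e$. By Cauchy–Schwarz, $\mathcal T(\gamma^S)$ fails to be heavy with probability at most $\sqrt{e\,4^{-d-1}}<2^{-d}$. So for some $\gamma$, all $2^d$ of these points are heavy. By multilinearity,
$$u(x)=(2d)^{d/2}\sum_S(-1)^{d-|S|}\,\mathcal T(\gamma^S).$$
Thus $u(B)$ is covered by at most $e^{2^dH}$ balls of radius $O_d(a)$. ∎

*Proof of Theorem 4(c).* Let $\sigma=(\epsilon/nq)^C$, with $C\ge1$ chosen below. The algorithm adds fresh $\mathcal N(0,\sigma^2I)$ noise to each response. We first analyze it with no adversary, so that it observes $y=J(x)\theta+\sigma\xi$.

**Exploration.** Let $m=\lceil\sqrt q\log(1/\sigma)\rceil$ and $M_0=I$. At step $j$, query a point whose matrix $J_j$ maximizes the determinant of
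$$M_j=M_{j-1}+\sigma^{-2}J_j^{\mathsf T}J_j.$$
A degree-$d$ polynomial bounded by $1$ on the unit ball has gradient norm at most $d^2$ there [Kellogg, 1928]. Hence $\|J(x)\|\le1+d^2$, and $M=M_m$ satisfies $\log\det M=O_d(q\log(1/\sigma))$.

The largest available increase in log-determinant is nonincreasing in $j$. So for all $x\in X$,
$$\log\det\big(I+\sigma^{-2}J(x)M^{-1}J(x)^{\mathsf T}\big)\le\frac{\log\det M}{m}=O_d(\sqrt q).$$
Each singular value of $J(x)M^{-1/2}$ above $\sigma$ contributes at least $\log2$ to the left side. Therefore $u=M^{-1/2}\phi$ satisfies Lemma 6 with $r=O_d(\sqrt q)$.

Let $\hat\theta=\sigma^{-2}M^{-1}\sum_jJ_j^{\mathsf T}y_j$. The error
$$\theta-\hat\theta=M^{-1}\Big(\theta-\sigma^{-1}\sum_jJ_j^{\mathsf T}\xi_j\Big)$$
has mean zero and covariance $M^{-1}$. Thus $v=M^{1/2}(\theta-\hat\theta)$ has norm at most $10\sqrt q$ with probability at least $0.99$.

Since $f_\theta=f_{\hat\theta}+\langle v,u\rangle$, Lemmas 3 and 6 give a shortlist $Z$ with $\log|Z|=O_d(\sqrt q\log(1/\sigma))$. On the event above, its best point has error $O_d(\sigma q^{3/2}n^{d/2})$.

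**Minimization.** Run Steps 2 and 3 of Algorithm 1 with the noisy responses. Gaussian likelihoods preserve log-concavity. The noisy version of $Y_t$ is observed, and it is conditionally log-concave with nonnegative mean. The proof of Lemma 4 therefore applies to it.

With $N=O_d(\sqrt q\log(1/\sigma))$ queries in total, every $z\in Z$ has a nonnegative noisy $Y_t$ for some $t$, with probability at least $0.99$. Also with probability at least $0.99$, all the vectors $\xi$ have norm at most $10\sqrt{N(n+1)}$. On these events, noise in the gradients and in the final comparison adds at most $40\sigma\sqrt{N(n+1)}$ to the error.

None of the implied constants depends on $C$. So for $C$ large in terms of $d$, the total error is at most $\epsilon$.

**The Adversary.** Suppose each response is shifted by a vector of norm at most $\tau$, which may depend on $\theta$ and the past. By the chain rule, the relative entropy between the perturbed and unperturbed laws of $(\theta,\text{transcript})$ is at most $N\tau^2/(2\sigma^2)$.

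For $\tau=\sigma/(50\sqrt N)$, Pinsker's inequality bounds the total variation distance by $0.01$. The total failure probability is then at most $0.04$, and $\tau\ge(\epsilon/nq)^{C_d}$ for a suitable $C_d$. ∎

## 4 Lower Bound

Let $\mathcal W_k(\nu)$ be the law of $GG^{\mathsf T}$ for a $k\times\nu$ standard Gaussian matrix $G$. For $\nu=k+1$, its density on the positive definite cone is proportional to $e^{-\operatorname{tr}(A)/2}$, so it is log-concave.

**Fact 4** [Muirhead, 1982, Section 3.2]. *Let $A\sim\mathcal W_k(\nu)$ with $\nu\ge k$. Let $H$ be a principal $p\times p$ block and $B$ the corresponding $(k-p)\times p$ off-diagonal block. Then $H\sim\mathcal W_p(\nu)$, and given $H$ the rows of $B$ are independent $\mathcal N(0,H)$. The Schur complement of $H$ is $\mathcal W_{k-p}(\nu-p)$ and is independent of $(H,B)$. If $\nu>p+1$, then $\mathbb EH^{-1}=I/(\nu-p-1)$.*

*Proof of Theorem 3.* Let $k$ be the largest integer with $k(k+1)/2\le q$. Draw $A\sim\mathcal W_k(k+1)$ and set
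$$f_A(x)=z^{\mathsf T}Az,\qquad z=(1,x),\qquad X=\{x\in\mathbb R^{k-1}:\|x\|^2\le20(k-1)\}.$$
Then $\operatorname{Var}f_A(x)=2(k+1)\|z\|^4\le1600k^3$, so $f_A/(40k^{3/2})$ satisfies the hypotheses of Theorem 1. It suffices to show that an algorithm with at most $k/50-1$ queries has error greater than $1$ on $f_A$ with probability at least $3/4$.

**The Optimal Value.** Apply Fact 4 to the lower right block $H$ of size $k-1$. The unconstrained minimum of $f_A$ is the Schur complement, which has law $\chi^2_2$. It exceeds $6$ with probability $e^{-3}<1/20$.

The unconstrained minimizer $x^*=-H^{-1}B^{\mathsf T}$ has $\mathbb E\|x^*\|^2=\mathbb E\operatorname{tr}H^{-1}=k-1$. So it lies in $X$ with probability at least $19/20$. Hence $\min_Xf_A\le6$ with probability at least $9/10$.

**The Algorithm's Value.** Fix the algorithm's random seed. Give it the full product $Az$ for each query, and count its output as one more query. We may assume that it makes exactly $m\le k/50$ queries and that they are orthonormal.

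After $j$ queries, collect them as the columns of $Q$, and let the columns of $Q_\perp$ complete them to an orthonormal basis. Now put $H=Q^{\mathsf T}AQ$ and $B=Q_\perp^{\mathsf T}AQ$, and define
$$W_j=Q_\perp^{\mathsf T}AQ_\perp-BH^{-1}B^{\mathsf T},\quad w_j=Q_\perp^{\mathsf T}e_1-BH^{-1}Q^{\mathsf T}e_1,\quad a_j=e_1^{\mathsf T}QH^{-1}Q^{\mathsf T}e_1.$$
Both $w_j$ and $a_j$ are determined by the history. By Cauchy–Schwarz, every $z$ in the span of the queries with $z_1=1$ satisfies $z^{\mathsf T}Az\ge1/a_j$.

We show by induction that, given the history, $W_j\sim\mathcal W_\ell(\ell+1)$ with $\ell=k-j$. Rotate $Q_\perp$ so that the next query is its first column. The response is then equivalent to the first column $(\alpha,b)$ of $W_j$. By Fact 4, $\alpha\sim\chi^2_{\ell+1}$ and $b\mid\alpha\sim\mathcal N(0,\alpha I_{\ell-1})$. The matrix $W_{j+1}$ is the Schur complement of $\alpha$ in $W_j$, so it is independent of $(\alpha,b)$ and has the claimed law.

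Write $w_j=(s,w')$. Block elimination gives
$$a_{j+1}=a_j+s^2/\alpha,\qquad w_{j+1}=w'-sb/\alpha.$$
Since $\mathbb E[1/\alpha]=1/(\ell-1)$, the vector $b/\alpha$ has mean zero and expected squared norm $1$. It follows that $\mathbb E\|w_j\|^2=1$ for all $j\le m$, and therefore
$$\mathbb E\,a_m\le\sum_{j<m}\frac1{k-j-1}\le\frac m{k-m}\le\frac1{49}.$$
By Markov's inequality, the output has value greater than $7$ with probability at least $6/7$. Its error thus exceeds $1$ with probability at least $1-1/7-1/10>3/4$. ∎

## 5 Open Problems

The main remaining question is the worst-case exponent. The loss in Theorem 2 comes from Lemma 5, which removes only a $1/(r+2)$ fraction of the shortlist per query. Reducing the total cost of this phase to $\tilde O(r)$ would give $\tilde O(\sqrt q)$ queries for every $\theta$.

We also do not know whether Theorem 1 holds for all continuously differentiable families. Lemma 4 needs no further regularity, and exploration can choose queries of maximum rank. The missing step is a bound on the shortlist.

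Finally, Theorem 4(c) amplifies misspecification by a polynomial factor. It would be valuable to obtain a constant-factor agnostic guarantee of the kind known for matrices.

## References

- Amsel, N., Avi, P., Chen, T., Duman Keles, F., Hegde, C., Musco, C., Musco, C., and Persson, D. (2025). Query efficient structured matrix learning. arXiv:2507.19290.
- Basu, A. and Oertel, T. (2017). Centerpoints: A link between optimization and convex geometry. *SIAM J. Optim.*
- Beecken, M., Mittmann, J., and Saxena, N. (2013). Algebraic independence and blackbox identity testing. *Inform. and Comput.*
- Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.*
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.
- Dvir, Z., Gabizon, A., and Wigderson, A. (2009). Extractors and rank extractors for polynomial sources. *Comput. Complexity*.
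- Gallmeier, E. and Otto, S. E. (2026). Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513.
- Gilad-Bachrach, R., Navot, A., and Tishby, N. (2004). Bayes and Tukey meet at the center point. *COLT*.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*
- Halikias, D. and Townsend, A. (2023). Structured matrix recovery from matrix-vector products. arXiv:2212.09841.
- Hanson, M. A. (1981). On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.*
- Kellogg, O. D. (1928). On bounded polynomials in several variables. *Math. Z.*
- Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Mumford, D. (1976). *Algebraic Geometry I: Complex Projective Varieties*. Springer.
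- Musco, C. and Ramesh, I. (2026). Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pedregosa, F. and Scieur, D. (2020). Acceleration through spectral density estimation. *ICML*.
- Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.*
- Rusciano, A. (2018). A Riemannian corollary of Helly's theorem. arXiv:1804.10738.
- Wang, K. (2025). A minimalist Bayesian framework for stochastic optimization. arXiv:2509.07030.
- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*
- Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

## Appendix A: Minimization in Weaker Query Models

Two standard arguments show that the sublinear bounds fail for weaker oracles.

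**Function Values Only.** Let $f_\theta(x)=\langle\theta,x\rangle$ on the unit ball of $\mathbb R^q$, with $\theta\sim\mathcal N(0,I)$. After $m$ value queries, the posterior is $\mathcal N(P\theta,I-P)$, where $P$ now projects onto the span of the queries and $\mathbb E\|P\theta\|^2\le m$.

Any output therefore satisfies $\mathbb E\langle\theta,\hat x\rangle^2\le m+1$. The minimum is $-\|\theta\|$, which concentrates near $-\sqrt q$. So without gradients, the setting of Theorem 1 requires $\Omega(q)$ queries.

**Subgradients of Nonsmooth Families.** On the probability simplex in $\mathbb R^q$, let $f_0=0$, $\phi_j(x)=\max_{i\ne j}x_i$ and $\Theta=\{e_1,\dots,e_q\}$. Every member of this family has minimum $0$.

Given a query $x$, an adversary picks a largest coordinate $i$ and returns the value $x_i$ and the subgradient $e_i$. This response is valid for every $\phi_j$ with $j\ne i$. After $q-2$ queries, two indices $j,j'$ remain consistent, and any output satisfies
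$$\max\{\phi_j(\hat x),\phi_{j'}(\hat x)\}=\max_i\hat x_i\ge1/q.$$
A deterministic algorithm thus needs at least $q-1$ queries when $\epsilon<1/q$. In particular, Theorem 2 does not extend to piecewise linear families.
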